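# How Fast Can the Back Button Achieve a Limiting Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feuerverger and Rosenthal (2002) used a "back" button to steer a Markov chain to a prescribed limiting distribution. We ask how quickly this can be done. For every irreducible chain on a finite state space, and every positive target, we give a strategy under which all visit counts stay within a bounded distance of their targets forever. The frequencies thus converge almost surely at rate $1/n$. If no transition between distinct states has probability above $1/2$, then this is impossible with a history of bounded depth. Under that same condition, when the target is stationary for the chain, we find up to a constant factor the least time needed to reach a fixed relative accuracy. It is given by a formula in the cuts of the chain, and is attained by an algorithm which does not know the transition probabilities.

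## 1. Introduction.

Feuerverger and Rosenthal (2002), building on the browsing model of Fagin et al. (2001), study a user who may wait at the current web page, press the back button, or follow a random link. The user wishes to spend a fraction $f(x)$ of the time at page $x$. Their BACKMET algorithm does this on a finite state space by running a Metropolis-Hastings chain, provided that chain is irreducible (as it is when all links are two-way). Infinite state spaces are treated in Feuerverger and Rosenthal (2004). The 2002 paper gives no rate of convergence, and closes by asking whether the algorithm can be made more efficient.

The frequencies of a finite Markov chain typically have errors of order $n^{-1/2}$ after $n$ steps. Better rates are known for walkers who can *choose* their next state. Rotor walks have error $O(1/n)$ (Holroyd and Propp, 2010), and the self-avoiding sampler of Ding and Anantharam (2026) has error $O(\sqrt{\log n}/n)$. Our user has no such choice. Every unwanted click counts as a visit, and arbitrarily long runs of unwanted clicks can occur. For balls thrown into $N$ bins, where one likewise has only partial control, error bounds polylogarithmic in $N$ are known at a given time, or over a polynomially long period (Feldheim, Gurel-Gurevich and Li, 2021; Bansal and Feldheim, 2022).

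Here we ask how small the user can keep the error *for all time*, and how soon it can be made small.

We shall prove (Theorem 3) that for every finite irreducible chain and every positive $f$, the error can be kept $O(1/n)$ almost surely. The idea is that going back is not random. Our BACKSTOCK algorithm uses good luck to store tours of the state space in its history, and gets through bad luck by retracing them. The same rate can be combined with almost as little waiting as any other strategy needs (Theorem 4).

We then prove lower bounds. Assume that no transition between distinct states has probability above $1/2$. Then every strategy which goes back only a bounded distance, including BACKMET, has error at least of order $(\log n)/n$ infinitely often (Theorem 5). For unrestricted strategies, and without that assumption, we bound the constant in $O(1/n)$ from below by a percolation threshold (Theorem 6). For simple random walk on any connected vertex-transitive graph with $N\ge3$ vertices, our bounds match: the visit counts can be kept within $C\log N$ of $n/N$ forever, but not within $c\log N$ (Corollary 12).

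Finally we consider the time needed to bring all frequencies within a fixed relative error of $f$. This is a controlled version of the blanket time of Winkler and Zuckerman (1996), which Ding, Lee and Peres (2012) determined for reversible chains through the Gaussian free field. With a back button the answer is instead a percolation threshold, under the above assumption and with constants depending on $\max_x (fP)(x)/f(x)$ (Theorem 9). When $f$ is stationary we evaluate this threshold up to absolute constants (Proposition 10).

## 2. Formal Definitions.

Throughout, $P=(p(x,y))$ is an irreducible Markov chain on a state space $\mathcal X$ with $2\le N<\infty$ states, $f$ is an everywhere-positive probability function on $\mathcal X$, and $r$ is the starting state. We write $(fP)(y)=\sum_x f(x)p(x,y)$. The letter $C$ denotes absolute constants.

The user has a *history stack*, initially $\langle r\rangle$. Its top entry after $n$ steps is $X_n$, and its *height* $h_n$ is the number of entries minus one. Each step is one of the following.

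(i) *Idle*: the stack is unchanged.

(ii) *Go back*: the top entry is removed (allowed only if $h_n>0$).

(iii) *Click*: a state drawn from $p(X_n,\cdot)$ is placed on top.

A *strategy* selects among these using the whole past and any independent randomness.

Let $V_n(x)=\#\{0\le i<n:X_i=x\}$, the number of steps taken from $x$. We call $V_n(x)/f(x)$ the *level* of $x$, and define the *lag*
$$L_n=\max_x\Big|\frac{V_n(x)}{f(x)}-n\Big| .$$
Thus $L_n/n$ is the largest relative error among the frequencies. The $f$-weighted average of the levels is $n$, so $L_n$ is at most the *spread*, meaning the highest level minus the lowest. To *fill* the current state to level $s$ is to idle until its level is at least $s$.

We measure speed in two ways. Let $\Lambda$ be the infimum of the numbers $D$ for which some strategy has $\limsup_n L_n\le D$ almost surely. For a given strategy and $0<\delta<1$, let
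$$\tau_\delta=\inf\big\{n_0\ge1:\ \mathbf P(L_n\le\delta n\text{ for all }n\ge n_0)\ge\tfrac12\big\}.$$

Some of our results use the following conditions.

(A1) $p(x,y)\le 1/2$ whenever $x\ne y$.

(A2) $fP\le Kf$, for a given number $K\ge1$.

Condition (A1) holds for lazy chains, and for simple random walk on simple graphs of minimum degree at least 2. Condition (A2) always holds for some $K$, and holds with $K=1$ when $f$ is stationary.

At any stopping time we may draw, for each $x$, a fresh list of independent samples from $p(x,\cdot)$, and let the subsequent clicks at $x$ use its entries in order. This does not change the law of the process. Given a *budget* $b:\mathcal X\to\{0,1,2,\ldots\}$, let $G[b]$ be the directed multigraph with a *link* from $x$ to each of the first $b(x)$ entries of its list. Put $G(t)=G[\lfloor tf\rfloor]$. A *root* of a directed graph is a state from which all states can be reached. Define
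$$\theta_r=\min\{t:\mathbf P(r\text{ is a root of }G(t))\ge\tfrac12\},\qquad 
\theta=\min\{t:\mathbf P(G(t)\text{ has a root})\ge\tfrac12\}.$$
Then $1\le\theta\le\theta_r<\infty$. For integers $k$, the graph $G(kt)$ contains $k$ independent copies of $G(t)$. Hence
$$\mathbf P(r\text{ is not a root of }G(t))\le2^{-\lfloor t/\theta_r\rfloor},\qquad \mathbf P(G(t)\text{ has no root})\le 2^{-\lfloor t/\theta\rfloor}.\tag{1}$$

Both of our main algorithms use a depth-first search, which we call a *sweep* with budget $b$ and level $s$. It starts with no states marked, and *explores* the current state. To explore $x$, mark it, fill it to level $s$, and then repeat the following $b(x)$ times: click; explore the state reached, if it is unmarked; go back.

A sweep leaves the stack as it found it. It marks exactly the states reachable from its starting state in $G[b]$. The number of non-idle steps it takes from $y$ equals the number of clicks at $y$ plus the number of clicks landing on $y$.

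## 3. The BACKSTOCK Algorithm.

A *cut* is a non-empty proper subset $S$ of $\mathcal X$. For $c:\mathcal X^2\to[0,\infty)$, write $c(S)=\sum_{x\in S,\,y\notin S}c(x,y)$. We call $c$ a *circulation* if $\sum_yc(x,y)=\sum_yc(y,x)$ for all $x$, in which case $c(S)=c(S^c)$.

Let $\kappa$ be the largest number for which there are a function $m\ge0$ and a circulation $c$ with
$$m+mP\le f,\qquad c(x,y)\le m(x)p(x,y),\qquad c(S)\ge\kappa\ \text{ for all cuts }S.\tag{2}$$
Here $m(x)$ represents a rate of clicking at $x$. Taking $m$ to be a small multiple of the stationary distribution, and $c(x,y)=m(x)p(x,y)$, shows that $\kappa>0$. For this section, fix $m$ and $c$ satisfying (2), and put
$$t=\frac{16\log N}{\kappa},\qquad b(x)=\lceil t\,m(x)\rceil,\qquad \Delta=21t .$$
Since $f(x)\ge m(x)\ge c(\{x\})\ge\kappa$, we have $tf(x)\ge tm(x)\ge16\log N$ and $b(x)\le2tm(x)$.

We shall use two standard facts. First, in a connected weighted undirected graph on $N$ vertices, for each positive integer $j$, at most $N^{2j}$ bipartitions have weight at most $j$ times the minimum (Karger and Stein, 1996). Apply this to the symmetrisation of a circulation $g$ which has $g(S)\ge\gamma>0$ for all cuts. For $a\ge3$ it gives
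$$\sum_S e^{-(a\log N)g(S)/\gamma}\ \le\ \sum_{j\ge1}2N^{2(j+1)}N^{-aj}\ \le\ N^{6-a}.\tag{3}$$
Second, Hoffman's theorem says that a circulation exists between given bounds $g_-\le g_+$ if and only if $g_-(S)\le g_+(S^c)$ for all cuts. It can be taken integer-valued if the bounds are integers (see Schrijver, 2003, Chapter 11).

The next lemma supplies the tour to be stored. Its proof follows the rounding method of Goemans et al. (2009).

**Lemma 1.** *There is a closed walk $r=w_0,w_1,\ldots,w_\ell=r$, with $\ell\le N^2$ and with $c(w_i,w_{i+1})\ge\kappa/(2N^3)$ for all $i$, such that each state $x$ occurs at least once and at most $7tf(x)$ times among $w_1,\ldots,w_\ell$.*

**Proof.** Write $c$ as a sum of at most $N^2$ weighted simple cycles. Discard the loops, and the cycles of weight less than $\kappa/(2N^3)$. The remaining circulation $c'$ has $c'(S)\ge\kappa/2$ for all cuts, and its non-zero values are at least $\kappa/(2N^3)$.

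Let the $g(x,y)$ be independent Poisson variables with means $tc'(x,y)$. A Poisson variable of mean $\mu$ falls outside $[1,3\mu]$ with probability at most $e^{-\mu}+e^{(e-1)\mu-3\mu}\le2e^{-\mu}$. So by (3) with $a=8$, there is an outcome with
$$1\le g(S)\le3tc'(S)=3tc'(S^c)\qquad\text{for all cuts }S.$$
Hoffman's theorem gives a circulation between $g$ and $g+3tc'$. Its flow through $x$ is at most $6tc'(\{x\})\le6tf(x)$.

Now split each state into an entrance and an exit, joined by an arc of capacity $\lceil6tf(x)\rceil\le7tf(x)$. The integer form of Hoffman's theorem gives an integer circulation which is at least $g$, is supported where $c'>0$, and has flow at most $7tf(x)$ through each $x$. It crosses every cut, so it has an Euler tour from $r$ through all states. Divide this tour into $N$ pieces at the first visits to new states, and erase the loops within each piece. ∎

Extend $w_i$ periodically in $i$. The BACKSTOCK algorithm runs in rounds $j=1,2,\ldots$, each of which begins with a stack of the form $\langle w_0,\ldots,w_h\rangle$. Round $j$ is as follows.

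(a) Do a sweep with budget $b$ and level $j\Delta$.

(b) If every state was marked, click up to $b(w_h)$ more times, going back after each click which misses $w_{h+1}$. If a click lands on $w_{h+1}$, keep it and end the round. We call this an *advance*.

(c) If some state was not marked, go back $\ell$ times, filling each state to level $j\Delta$ before leaving it. We call this a *retreat*. If $h<\ell$, go back only $h$ times, and call the retreat a *shortfall*.

There is one safeguard. As soon as some state $y$ has been landed on by at least $8tf(y)$ clicks during a round, all further clicks in that round are omitted. Back steps which are already due are still taken.

The first property of the algorithm holds whatever the clicks do.

**Proposition 2.** *During round $j$, all levels lie in $[i\Delta,(j+1)\Delta]$, where $i<j$ is the last round which was not a shortfall (or $i=0$ if there is none).*

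**Proof.** A round $i$ which is not a shortfall fills every state to level $i\Delta$, either in (a) or in (c). This gives the lower bound.

In any round, the non-idle steps from $y$ consist of at most $2b(y)\le4tf(y)$ clicks, at most $8tf(y)+1\le 9tf(y)$ back steps in (a) and (b), and at most $7tf(y)$ back steps in (c). Together these raise the level of $y$ by at most $20t$. By induction the level starts round $j$ at no more than $j\Delta$. Just after any idle step at $y$ in round $j$, it is less than $j\Delta+1/f(y)\le j\Delta+t$. So it never exceeds $j\Delta+21t$ during the round. ∎

**Theorem 3.** *For any finite irreducible chain and any positive $f$, the BACKSTOCK algorithm satisfies*
$$\mathbf P\Big(\sup_nL_n>336(k+1)\frac{\log N}{\kappa}\Big)\le N^{-k},\qquad k=1,2,\ldots,$$
*and $\limsup_nL_n\le672(\log N)/\kappa$ almost surely. In particular, $V_n(x)/n=f(x)+O(1/n)$ almost surely.*

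**Proof.** By Proposition 2, it is enough to show that $k$ or more shortfalls occur with probability at most $N^{-k}$.

Draw fresh lists for each round. The graph $G[b]$ has no link from $S$ to $S^c$ with probability at most $e^{-tc(S)}$. So by (3), it fails to be strongly connected with probability at most $N^{-10}$. The in-degree of $y$ in $G[2b]$ is a sum of independent indicators, with mean at most $4t(mP)(y)\le4tf(y)$. It is therefore at least $8tf(y)$ with probability at most
$$e^{(4(e-1)-8)tf(y)}\le e^{-tf(y)}\le N^{-16}.$$
Hence, except with probability $N^{-9}$, the safeguard is not used and the sweep marks every state.

Entries $b(w_h)+1,\ldots,2b(w_h)$ of the list at $w_h$ include $w_{h+1}$ with probability at least
$$1-e^{-tc(w_h,w_{h+1})}\ge1-e^{-4/N^3}\ge2N^{-3}.$$
So, given the past, a round is a retreat with probability at most $N^{-9}$, and an advance with probability at least $N^{-3}$. Call a round *decisive* if it is one or the other. Then the next decisive round is always a retreat with conditional probability at most $N^{-6}$.

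Start from height 0. If the $i$th retreat is the first shortfall, then fewer than $i\ell$ advances came before it. In that case at least $i$ of the first $i(\ell+1)$ decisive rounds are retreats, which has probability at most
$$\binom{i(\ell+1)}{i}N^{-6i}\le\big(e(N^2+1)N^{-6}\big)^i\le N^{-2i}.$$
Summing over $i\ge1$, a shortfall ever occurs with probability at most $1/N$. Each shortfall returns the height to 0, so the argument can be repeated. ∎

## 4. Idle Steps and History Depth.

BACKSTOCK idles often, and it may go back arbitrarily far. We show next that the first feature can be avoided as far as $f$ allows, while the second is necessary.

**Theorem 4.** *Suppose that under some strategy, almost surely, $V_n(x)/n\to f(x)$ for all $x$ and the fraction of idle steps has upper limit at most $\rho$. Then for each $\epsilon>0$ there is a strategy under which, almost surely, $\sup_nL_n<\infty$ and the fraction of idle steps has upper limit at most $\rho+\epsilon$.*

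**Proof.** Fix $0<\eta<1/2$ and a large square integer $M$, and let $f_*=\min_xf(x)$. We use rounds which begin and end at $r$.

In each round, first run the given strategy afresh for $M$ steps, treating the top of the stack as its bottom. Then click until two successive *circuits* have been made, giving up after $\sqrt M$ clicks. Here a circuit lasts until it has landed on every state and is at $r$. Call the round a *success* if both circuits were made, it has had at most $(\rho+\eta)M$ idle steps so far, and every level has risen in it so far by between $(1-\eta)M$ and $(1+\eta)M$. The rounds succeed independently with a common probability, which is at least $1-\eta$ when $M$ is large.

The round ends with a *return trip*. After a success, go back over the second circuit. The rest of what was added stays on the stack as a *block*, which contains every state. After a failure, go back over everything added in the round, and also over the top block if there is one. In both cases fill each state, before leaving it, to the highest level present when the trip began.

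The number of blocks is a reflected random walk with upward drift. So from some round onwards, every return trip passes through all states, and we consider only these rounds. A trip with $k$ back steps then ends with spread at most $(k+1)/f_*$. Here $k\le4M$ always, and $k\le\sqrt M$ after a success. The number of idle steps in a trip is at most $N$ plus the spread at its start. It follows that eventually each round lasts between $M$ and $AM$ steps, where $A$ depends only on $f$. Hence $\sup_nL_n<\infty$.

For large $M$, a success which follows a success has at most
$$(\rho+\eta)M+2\eta M+(\sqrt M+1)/f_*+N\le(\rho+4\eta)M$$
idle steps. The other rounds have limiting frequency at most $2\eta$. So the idle fraction has upper limit at most $\rho+4\eta+2A\eta$, and we take $\eta$ small. ∎

Say that a strategy has *depth* $D$ if $h_n\ge h_i-D$ whenever $i\le n$. This describes a browser which remembers only $D$ earlier pages. BACKMET has depth 1.

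**Theorem 5.** *Assume (A1). Then every strategy of depth $D$ satisfies*
$$\limsup_{n\to\infty}\frac{L_n}{\log n}\ge\frac1{3(D+1)}\qquad\text{almost surely.}$$

**Proof.** Consider a stretch of $u$ consecutive steps, and divide it into phases as follows. At the start of a phase, let $z$ be a state absent from the stack, if there is one. Otherwise let $z$ be the state whose highest occurrence in the stack is lowest. In either case $z$ is not the current state. The phase lasts until $z$ is reached.

Call the stretch *unlucky* if no click in it lands on the state $z$ of its phase. By (A1), this has conditional probability at least $2^{-u}$.

In an unlucky stretch, a phase can end only by going back to $z$, so it ends at a smaller height than it began. At most $D$ phases can therefore be completed, and some phase takes up at least $u/(D+1)$ of the steps. The level of its state $z$ is constant during those steps. So the lag is at least $u/(2D+2)$ at their beginning or at their end.

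Between times $4^u$ and $4^{u+1}$ there are $\lfloor3\cdot4^u/u\rfloor$ disjoint stretches. The probability that none is unlucky is at most $\exp(-2^{-u}\lfloor3\cdot4^u/u\rfloor)$, which is summable in $u$. Since $2\log4<3$, the Borel-Cantelli lemma gives the result. ∎

## 5. A Lower Bound for All Strategies.

To bound $\Lambda$ from below, we must allow for strategies which first store a useful history and then live off it. The following proof measures the value of a history, and shows that a small lag uses it up faster than it can be replaced.

We use the inequality of van den Berg and Kesten (1985), in the general form of Reimer (2000). It says that on a finite product probability space, the probability that two events are witnessed by disjoint sets of coordinates is at most the product of their probabilities.

**Theorem 6.** *For any finite irreducible chain, any positive $f$ and any strategy, $\limsup_nL_n\ge\theta/2800$ almost surely.*

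**Proof.** At each step some level is unchanged, so $\limsup_nL_n\ge1/2$. We may thus assume $\theta>1400$. Let $D$ be the largest integer with $1400D<\theta$, so that $D\ge\theta/2800$, and put $t=14D$. Then
$$\mathbf P(G(2t)\text{ has a root})\le1/72.\tag{4}$$
Indeed, otherwise $G(100t)$ would have a root with probability at least $1-(71/72)^{50}>1/2$, although $100t<\theta$.

Say that a set $W$ of states *spans* a directed graph if every state can be reached from some member of $W$. Call $W$ *rich* if it spans $G(t)$ with probability at least $1/36$. By (4), no single state is rich. A walk, or a segment of consecutive stack entries, is called rich if its set of states is rich. Let $R(H)$ be the largest number of disjoint rich segments in a stack $H$. If $AB$ denotes $B$ placed on top of $A$, then
$$R(A)+R(B)\le R(AB)\le R(A)+R(B)+1.\tag{5}$$

Divide time into *epochs* of $12D$ steps, each made of six *windows* of $2D$ steps. Call an epoch *good* if the lag is less than $D$ throughout it, including at both ends. Draw fresh lists at the start of the epoch, and let $G=G(t)$ be the resulting graph. In a good epoch, fewer than $14Df(x)$ steps are taken from $x$, so all clicks use links of $G$. Also, each of its windows contains a step from every state.

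We first bound what an epoch can add. Let $Y$ be the largest number of rich walks in $G$, no two of which share a link. If $Y\ge1$, add to $G$ an independent copy of $G(t)$. The first state of a rich walk then becomes a root with probability at least $1/36$. So (4) gives $\mathbf P(Y\ge1)\le1/2$. By Reimer's inequality $\mathbf P(Y\ge k)\le2^{-k}$, and hence $\mathbf EY\le1$.

We next show what a good epoch must remove. Let $H$ be the stack at its start. Reading $H$ from the top down, cut off successive shortest rich segments $U_1,U_2,U_3$, as far as this is possible. Split each $U_i$ into two *pieces*, namely its lowest entry and the rest. If fewer than three segments were found, let any remainder of $H$ be one more piece. There are at most six pieces, and none is rich. So the event $E$ that some piece spans $G$ has conditional probability at most $1/6$.

Suppose the epoch is good and $E$ does not occur. Let $a_0$ be the height of $H$, and let $a_i$ be the least height reached in the epoch up to the end of window $i$. At each time in window $i$, the stack consists of $H$ up to some height in $[a_i,a_{i-1}]$, continued along links of $G$. Therefore the entries of $H$ with heights in $[a_i,a_{i-1}]$ span $G$, and so they do not lie within a single piece.

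These six intervals overlap only at their endpoints, and there are at most five boundaries between pieces. Hence height $a_6$ lies below all the pieces. It follows that $U_1,U_2,U_3$ all exist, and are all removed during the epoch.

At the end of any good epoch the stack is $AB$, where $A$ is $H$ up to height $a_6$, and $B$ is a (possibly empty) walk along distinct links of $G$. Thus $R(B)\le Y$. We have $R(A)\le R(H)$, and we have just shown that $R(A)\le R(H)-3$ off $E$. By (5), a good epoch changes $R$ by at most
$$\xi=Y-2+3\cdot\mathbf 1_E .$$
The variables $\xi$ are defined for all epochs, are uniformly bounded, and have conditional mean at most $-1/2$ given the earlier epochs. Their partial sums therefore tend to $-\infty$ almost surely. Since $R\ge0$, infinitely many epochs are not good, so $L_n\ge D$ infinitely often. ∎

## 6. The BACKSWEEP Algorithm.

We now turn to the time $\tau_\delta$. The BACKSWEEP algorithm needs to know only $f$ and the constant $K$ of (A2). It sets $t_1=1$, writes $T_j=t_1+\cdots+t_j$ (with $T_0=0$), and proceeds as follows in rounds $j=1,2,\ldots$.

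(a) Do a sweep from $r$ with budget $\lfloor t_jf\rfloor$ and level $4KT_j$.

(b) If every state was marked, set $t_{j+1}=t_j$. Otherwise say that the round *fails*, and set $t_{j+1}=2t_j$.

The danger is that unwanted clicks may push a few of the $N$ levels too high. The next lemma lets us control them all without losing a factor of $\log N$.

**Lemma 7.** *Assume (A1) and (A2). Then $K\theta f(y)\ge1/2$ for all $y$, and*
$$\sum_y4^{-vK\theta f(y)}\le8\cdot2^{-v},\qquad v\ge1 .$$

**Proof.** The first claim is clear if $\theta f(y)\ge1$. Otherwise $y$ has no outgoing link in $G(\theta)$, so it must have an incoming link whenever there is a root. Its expected in-degree is then at least $1/2$, and it is also at most $K\theta f(y)$.

Let $Z$ count the states which receive no link from another state in $G(\theta)$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, we have $\mathbf EZ\ge\sum_y4^{-K\theta f(y)}$. A link cannot land on two different states, so the indicators summed in $Z$ have non-positive covariances, and $\mathrm{Var}\,Z\le\mathbf EZ$. The existence of a root implies $Z\le1$. If $\mathbf EZ>4$, then Chebyshev's inequality would give $\mathbf P(Z\le1)<4/9$, contradicting the definition of $\theta$. This proves the case $v=1$. The general case follows, since $4^{-K\theta f(y)}\le1/2$ by the first claim. ∎

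**Proposition 8.** *Assume (A1) and (A2), and let $u\ge1$. With probability at least $1-16\cdot2^{-u}$, the BACKSWEEP algorithm satisfies*
$$L_n\le CK\theta_r\Big(u+\log\Big(1+\frac n{K\theta_r}\Big)\Big)\qquad\text{for all }n.$$

**Proof.** Put $\phi(T)=\theta_r\big(u+2\log_2(1+T/\theta_r)\big)$, and draw fresh lists for each round.

Consider the rounds with $t_j\ge\phi(T_j)$. The $k$th of these has $T_j\ge k\theta_r$, so by (1) it fails with conditional probability at most $2^{1-u}(1+k)^{-2}$. Hence, except with probability $2\cdot2^{-u}$, none of them fails. In that case $t_j\le2\phi(T_j)$ for all $j$, because $t_j$ is either 1 or twice the value used in an earlier failed round.

If $i<j$ is the last round which did not fail (or $i=0$), then $T_j-T_i\le2t_j$. So during round $j$,
$$\text{every level is at least }4KT_j-16K\phi(T_j).\tag{6}$$

For the upper bound, let $A_l(y)$ be the out-degree plus the in-degree of $y$ in the graph $G(t_l)$ of round $l$. This bounds the number of non-idle steps from $y$ in that round. Given the earlier rounds,
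$$\mathbf E\,4^{A_l(y)}\le4^{t_lf(y)}e^{3Kt_lf(y)}\le4^{4Kt_lf(y)}.$$
For $k\ge0$, let $\sigma_k$ be the least index $\sigma\ge1$ with $T_{\sigma-1}\ge k\theta_r$. By the maximal inequality for non-negative supermartingales, except with probability $4^{-K\phi(k\theta_r)f(y)}$ we have
$$\sum_{l=\sigma_k}^j\big(A_l(y)-4Kt_lf(y)\big)\le K\phi(k\theta_r)f(y)\qquad\text{for all }j\ge\sigma_k.\tag{7}$$
Since $\theta_r\ge\theta$, Lemma 7 shows that these probabilities, summed over $y$ and $k$, total at most $8\cdot2^{-u}\sum_{k\ge0}(1+k)^{-2}\le14\cdot2^{-u}$.

Suppose (7) holds for all $y$ and $k$. For $i\le j$, taking $k=\lfloor T_{i-1}/\theta_r\rfloor$ gives $\sigma_k\le i$, and so
$$\sum_{l=i}^jA_l(y)\le\big(4K(T_j-T_{i-1}+\theta_r)+K\phi(T_j)\big)f(y).$$
At any time in round $j$, let $i$ be the last round so far with an idle step at $y$ (or $i=1$ if there is none). The number of steps taken from $y$ is at most $4KT_if(y)+1+\sum_{l=i}^jA_l(y)$. Using $1/f(y)\le2K\theta_r$, we see that
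$$\text{every level is at most }4KT_j+4Kt_j+6K\theta_r+K\phi(T_j)\le4KT_j+15K\phi(T_j).\tag{8}$$

By (6) and (8), $L_n\le31K\phi(T_j)$ at every time $n$ in round $j$. Finally, $n$ is at least the lowest level, so (6) shows that $z=T_j/\theta_r$ satisfies
$$z\le\frac n{4K\theta_r}+4u+8\log_2(1+z).$$
Hence $1+z\le Cu\big(1+n/(K\theta_r)\big)$, and the result follows. ∎

**Theorem 9.** *Let $0<\delta<1$. For any finite irreducible chain and any positive $f$, every strategy has $\tau_\delta\ge\theta_r/2$. If (A1) and (A2) hold, then the BACKSWEEP algorithm has*
$$\tau_\delta\le CK\,\frac{\log(2/\delta)}{\delta}\,\theta_r .$$

**Proof.** Draw the lists at time 0. If $L_n\le\delta n$, then $0<V_n(x)<2nf(x)$ for all $x$. So every state has been reached from $r$ using only links of $G(2n)$. Taking $n=\tau_\delta$ gives $\theta_r\le2\tau_\delta$.

For the upper bound, use Proposition 8 with $u=5$. Its bound is at most $\delta n$ whenever $n/(K\theta_r)$ exceeds a large enough multiple of $\delta^{-1}\log(2/\delta)$. ∎

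**Remarks.**

1. Under (A1) and (A2), with $K$ and $\delta$ fixed, Theorem 9 says that BACKSWEEP is within a constant factor of the best strategy *on each individual chain*. This is so even though the best strategy may know $P$.

2. BACKSWEEP has depth $N$, and under (A1) Proposition 8 gives it $L_n=O(\log n)$ almost surely. So the order $\log n$ in Theorem 5 cannot be improved.

## 7. How to Evaluate $\theta$.

Suppose now that $f$ is stationary for $P$, which need not be reversible. Then $Q(x,y)=f(x)p(x,y)$ is a circulation. Let $\lambda=\min_SQ(S)$, and let $\beta>0$ be the unique solution of
$$\sum_Se^{-\beta Q(S)}=1,\tag{9}$$
where $S$ runs over all cuts. We have
$$\max\Big(\frac{\log2}{\lambda},\ N\log N\Big)\le\beta\le\frac{6\log N}{\lambda}.\tag{10}$$
The first lower bound holds because $S$ and $S^c$ contribute equally to (9). The second follows from the singleton cuts and Jensen's inequality, which give $Ne^{-\beta/N}\le\sum_xe^{-\beta f(x)}\le1$. The upper bound is (3) with $a=6$.

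The sum in (9) is the usual union bound for a random graph to be disconnected. It turns out to locate the threshold up to absolute constants.

**Proposition 10.** *Assume (A1) and $fP=f$. Then $\beta/160\le\theta\le\theta_r\le4\beta$.*

**Proof.** Each term of (9) is at most $1/2$. In particular $\beta f(x)\ge\log2$, so $\lfloor4\beta f(x)\rfloor\ge2\beta f(x)$. Hence $G(4\beta)$ fails to be strongly connected with probability at most $\sum_Se^{-2\beta Q(S)}\le1/2$. This gives $\theta_r\le4\beta$.

For the first inequality, let $\widetilde G$ have independent Poisson numbers of links from $x$ to $y$, with means $80\theta Q(x,y)$. Equivalently, it uses a Poisson number of entries from the list at $x$, with mean $80\theta f(x)$. That number is less than $10\theta f(x)$ with probability at most
$$e^{(10-80(1-1/e))\theta f(x)}\le4^{-10\theta f(x)}.$$
By Lemma 7 with $K=1$, the graph $\widetilde G$ therefore contains $G(10\theta)$ except with probability $8\cdot2^{-10}$. So by (1), the probability $q$ that $\widetilde G$ has no root is at most $9\cdot2^{-10}<1/100$.

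Call a non-empty set *closed* if no link enters it from outside. A graph with two disjoint closed sets has no root. Let $J$ be the number of connected components of $\widetilde G$, ignoring directions. Each component is closed, and the closedness of disjoint sets is witnessed by the absence of links on disjoint sets of ordered pairs. So the van den Berg-Kesten inequality gives $\mathbf P(J\ge2k)\le q^k$.

Exactly $2^J-2$ cuts are crossed by no link in either direction. Therefore
$$\sum_Se^{-160\theta Q(S)}=\mathbf E(2^J-2)\le\sum_{k\ge1}2^{2k+1}q^k<1,$$
and so $\beta\le160\theta$. ∎

Taking $m=f/2$ and $c=Q/2$ in (2) shows that $\kappa\ge\lambda/2$. Combining this with Theorems 3, 6 and 9, Proposition 10 and (10), we obtain the following.

**Theorem 11.** *Suppose the chain is finite and irreducible, satisfies (A1), and has stationary distribution $f$. Then for $0<\delta<1$,*
$$\frac\beta{320}\ \le\ \min_{\text{strategies}}\tau_\delta\ \le\ C\,\frac{\log(2/\delta)}\delta\,\beta ,$$
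*with the upper bound attained by BACKSWEEP with $K=1$. Furthermore,*
$$\frac\beta{C}\ \le\ \Lambda\ \le\ \frac{1344\log N}{\lambda}\ \le\ C\beta\log N .$$

For many graphs, both measures of speed are thereby determined up to constants.

**Corollary 12.** *Consider simple random walk on a connected simple graph with $N$ vertices, minimum degree at least 2, average degree $d$ and edge-connectivity $k$. Let $f$ be proportional to the degree. Then $\Lambda$ and the least possible $\tau_{1/2}$ both lie between*
$$\frac1C\,N\log N\qquad\text{and}\qquad C\,\frac dk\,N\log N .$$
*Both are of order $N\log N$ if the graph is planar or vertex-transitive. In the vertex-transitive case, with probability at least $1-1/N$, BACKSTOCK keeps*
$$|V_n(x)-n/N|\le1344\log N\qquad\text{for all }x\text{ and all }n,$$
*whereas under any strategy, almost surely, $\max_x|V_n(x)-n/N|\ge(\log N)/C$ infinitely often.*

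**Proof.** Here (A1) holds and $\lambda=k/(Nd)$, so the first claim follows from Theorem 11 and (10). Planar graphs have $d<6$. Connected vertex-transitive graphs have $k=d$ (see Godsil and Royle, 2001, Section 3.3). The last claims then follow from Theorem 3, and from Theorem 6 with Proposition 10 and (10). ∎

For comparison, the uncontrolled walk on a cycle needs order $N^2$ steps merely to visit every vertex.

## 8. Summary and Extensions.

We asked how fast a limiting distribution can be achieved with the back button on a finite state space.

In the long run, the optimal rate is $1/n$ almost surely, for every irreducible chain and every positive target (Theorems 3 and 6). This costs arbitrarily little extra idling (Theorem 4). Under (A1) it requires a history of unbounded depth (Theorem 5).

In the short run, under (A1) and (A2), the time to reach relative error $\delta$ is the percolation threshold $\theta_r$, up to a factor depending only on $K$ and $\delta$ (Theorem 9). For stationary targets this threshold is given, up to absolute constants, by the cut equation (9).

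We have not found the order of the constant $\Lambda$ for every chain. For stationary targets under (A1), our bounds may differ by a factor of order $\log N$, and it would be interesting to know whether $\Lambda$ is always of order $\beta$. For other targets we have only $\theta/2800\le\Lambda\le672(\log N)/\kappa$. It also remains to determine the optimal $\tau_\delta$ when $K$ is large, and to find the optimal rates on infinite state spaces.

## REFERENCES

Bansal, N. and Feldheim, O.N. (2022), The power of two choices in graphical allocation. Proc. 54th ACM Symposium on Theory of Computing.

van den Berg, J. and Kesten, H. (1985), Inequalities with applications to percolation and reliability. J. Appl. Probab. **22**, 556–569.

Ding, J., Lee, J.R., and Peres, Y. (2012), Cover times, blanket times, and majorizing measures. Ann. Math. **175**, 1409–1471.

Ding, Q. and Anantharam, V. (2026), True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.

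Fagin, R., Karlin, A.R., Kleinberg, J., Raghavan, P., Rajagopalan, S., Rubinfeld, R., Sudan, M., and Tomkins, A. (2001), Random walks with "back buttons". Ann. Appl. Probab. **11**, 810–862.

Feldheim, O.N., Gurel-Gurevich, O., and Li, J. (2021), Long-term balanced allocation via thinning. arXiv:2110.05009.

Feuerverger, A. and Rosenthal, J.S. (2002), Strategies for using the back button when browsing the Web. Manuscript, University of Toronto.

Feuerverger, A. and Rosenthal, J.S. (2004), Achieving limiting distributions for Markov chains using back buttons. Statistics and Computing **14**, 131–141.

Godsil, C. and Royle, G. (2001), *Algebraic Graph Theory.* Springer, New York.

Goemans, M.X., Harvey, N.J.A., Jain, K., and Singh, M. (2009), A randomized rounding algorithm for the asymmetric traveling salesman problem. arXiv:0909.0941.

Holroyd, A.E. and Propp, J. (2010), Rotor walks and Markov chains. Contemp. Math. **520**, 105–126.

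Karger, D.R. and Stein, C. (1996), A new approach to the minimum cut problem. J. ACM **43**, 601–640.

Reimer, D. (2000), Proof of the van den Berg-Kesten conjecture. Combin. Probab. Comput. **9**, 27–32.

Schrijver, A. (2003), *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, Berlin.

Winkler, P. and Zuckerman, D. (1996), Multiple cover time. Random Structures and Algorithms **9**, 403–411.
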